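\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}
\newtheorem{gev}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tmu}{\widetilde{\mu}}

\title[The price of uniform asymptotic normality]{On the price of uniform asymptotic normality for estimators after a group sequential trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After a sequential trial, the standardized sample average can fail to be asymptotically normal when the mean is near the cut-off of the stopping rule. We determine what it costs to repair this with another estimator. Consider $N(\mu,1)$ outcomes, a fixed number of analyses at sample sizes $k_1n<k_2n<\cdots$, and continuation regions that are intervals on the scale of the test statistic. If the error of an estimator, multiplied by the square root of the realized sample size, has the same centered normal limit under all local alternatives, then the variance of that limit is at least
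$1+\sum_{j\geq 2}(\sqrt{k_j}-\sqrt{k_{j-1}})/(\sqrt{k_j}+\sqrt{k_{j-1}})$.
The bound does not depend on the boundaries, and it is attained. For sample sizes $n$ and $2n$ it equals $4-2\sqrt2$. With one interim analysis it extends to a convolution theorem. For sample sizes $n$ and $2n$ and a one-sided boundary, even arbitrary data-dependent standard errors leave a variance inflation above $13/12$. Finally, for sample sizes $n$ and $2n$ and a probit stopping rule with slope $\beta$, the smallest worst-case distance to the standard normal law that any estimator can reach under the usual normalization is of exact order $\beta^2/(n+\beta^2)$. For the sample average it is at least of the order of the square root of this.
\end{abstract}

\maketitle

\section{Introduction}

A trial that may stop early has a sample size that depends on its outcomes. The sample average nevertheless remains consistent (\cite{MKA14}). Berckmoes and Molenberghs \cite{BM16} studied its distribution when $n$ observations with law $N(\mu,1)$ are collected and a stopping rule decides whether $n$ more will follow. For a probit rule, they showed that the standardized average tends to the normal law in total variation. For the rule that stops when the first $n$ observations have a positive sum, the same holds if $\mu\neq0$. At $\mu=0$, however, the Kolmogorov distance to the normal law is $1/8$ for every $n$. This work was carried over to several interim analyses in \cite{BIM17} and \cite{BIM18}, where it is shown that normality can also fail for a Pocock boundary.

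All of these results concern the sample average. They leave open whether the failure is due to this estimator or to the design. We therefore ask how far they can be improved if any estimator is allowed, including one that is randomized and tailored to the stopping rule. We require the normal approximation to hold uniformly near the cut-off, since the data cannot tell on which side of it a nearby mean lies.

Our main result is that uniform normality can be restored, but only at an inflated variance. We find the inflation exactly when the standard error depends on the sample size alone, for any fixed number of analyses with intervals as continuation regions. In the design of \cite{BM16} it is $4-2\sqrt2\approx1.172$. For one interim analysis with a one-sided boundary, we show that about half of the excess, at least, remains when the standard error is arbitrary. For the probit rule of \cite{BM16}, we show that the worst-case rate of convergence can be improved to $1/n$ and no further.

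Some ingredients are known. The estimator that attains the bound combines the stages with weights fixed in advance, an idea from \cite{F98}, \cite{CHW99}, and \cite{LW99}; related weights restore normality after bandit experiments in \cite{HHZ21}. Our contribution is the converse, that nothing does better. Its proof identifies the estimator stage by stage, in the spirit of the work of Liu and Hall \cite{LH99} on truncation-adaptable unbiased estimators. We assume no such adaptability. Instead we use the Phragm\'en--Lindel\"of argument familiar from Hardy's uncertainty principle (\cite{Ha33}). The passage to a limit experiment is standard, and is developed for sequential designs in \cite{HP23}.

The lower bounds in the literature are of a different kind. The convolution theorems of H\'ajek \cite{H70} and Jeganathan \cite{J82}, and the one for directionally stable adaptive experiments in \cite{SZK26}, concern normal or mixed normal limit experiments. In these the law of the information does not depend on the local parameter, whereas here it does. Tarima and Flournoy \cite{TF22} give Cram\'er--Rao bounds after an interim analysis in terms of the conditional bias of the estimator. Kirichenko and Gr\"unwald \cite{KG20} bound the risk when the stopping time is chosen by an adversary. To our knowledge, no sharp bound for uniformly normal estimators after a known group sequential rule was available.

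Section~\ref{framework} fixes the framework, and Section~\ref{results} contains the results. Numerical values are given in Section~\ref{numbers}, and the scope of the results is discussed in Section~\ref{discussion}. All proofs are in the Appendix.

\section{Formal framework}\label{framework}

Let $X_1,X_2,\ldots$ be independent with law $N(\mu,1)$, and put $K_m=X_1+\cdots+X_m$. Fix $L\geq1$, integers $0=k_0<k_1<\cdots<k_{L+1}$, and intervals $I_1,\ldots,I_L$, each of positive length and different from $\R$. Write $\Delta_j=k_j-k_{j-1}$ and $S_{n,j}=K_{k_jn}/\sqrt n$. The deterministic stopping rule is
\begin{equation}\label{eq:det}
\tau_n=\min\{j\leq L: S_{n,j}\notin I_j\},\qquad N_n=k_{\tau_n}n,
\end{equation}
with $\tau_n=L+1$ if the set is empty. This covers one-sided and two-sided boundaries of Pocock and O'Brien--Fleming type. The deterministic rule of \cite{BM16} is the case
\begin{equation}\label{eq:BM}
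L=1,\qquad k_1=1,\qquad k_2=2,\qquad I_1=\left]-\infty,0\right].
\end{equation}
Their probabilistic rule has $N_n\in\{n,2n\}$, with the decision independent of $X_{n+1},X_{n+2},\ldots$ and
\begin{equation}\label{eq:probit}
\PP[N_n=n\mid X_1,\ldots,X_n]=\Phi\left(\alpha+\frac{\beta}{n}K_n\right),\qquad\alpha\in\R,\quad\beta>0.
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density.

An \emph{estimator} $\tmu_n$ is any measurable function of $N_n$, of $X_1,\ldots,X_{N_n}$, and of an independent auxiliary variable whose law is free of $\mu$. It may depend on $n$ and on the design. A \emph{standard error} $s_n$ is a strictly positive function of the same kind. We study
\begin{equation}\label{eq:Wald}
T_n=\frac{\tmu_n-\mu}{s_n}.
\end{equation}
The statistic of \cite{BM16} has $\tmu_n=K_{N_n}/N_n$ and $s_n=1/\sqrt{N_n}$.

Write $d_K$ for the Kolmogorov distance and $d_{TV}$ for the total variation distance, that is, the largest difference in probability over half-lines and over Borel sets, respectively. We call $(T_n)_n$ \emph{regular with limit $Q$} if, for every $\theta\in\R$, the law of $T_n$ under $\mu=\theta/\sqrt n$ converges weakly to $Q$. If $\sup_\mu d_K(\Phi,T_n)\to0$, then $(T_n)_n$ is regular with limit $N(0,1)$. Lower bounds for regular sequences thus apply to all uniformly asymptotically normal ones.

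\section{Statement of the main results}\label{results}

We begin with standard errors that depend only on the stage at which the trial stops. For $r=(r_1,\ldots,r_{L+1})$ with positive entries, put $r_0=0$ and
\[
h_j=\frac{r_j-r_{j-1}}{\Delta_j},\qquad V_j=\sum_{i=1}^jh_i^2\Delta_i,\qquad V(r)=V_{L+1}.
\]
With $\xi$ an independent standard normal variable, define
\begin{equation}\label{eq:star}
\mu_n^*=\frac1{r_{\tau_n}\sqrt n}\left(\sum_{j=1}^{\tau_n}h_j(S_{n,j}-S_{n,j-1})+\sqrt{V(r)-V_{\tau_n}}\;\xi\right).
\end{equation}
If $k_1n\geq2$, one may take $\xi=(X_1-X_2)/\sqrt2$, which is independent of all $S_{n,j}$. No external randomization is then needed.

\begin{thm}\label{thm:main}
Suppose that rule \eqref{eq:det} is followed, and let $T_n=r_{\tau_n}\sqrt n\,(\tmu_n-\mu)$.
\begin{itemize}
\item[(a)] For $\tmu_n=\mu_n^*$, the law of $T_n$ is $N(0,V(r))$ for every $n$ and every $\mu$.
\item[(b)] For any estimator, if $(T_n)_n$ is regular with limit $N(0,v)$, then $v\geq V(r)$.
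\item[(c)] If moreover $v=V(r)$, then, under $\mu=0$, the triples $(\tau_n,S_{n,\tau_n},\sqrt n\,\tmu_n)$ and $(\tau_n,S_{n,\tau_n},\sqrt n\,\mu_n^*)$ have the same weak limit.
\item[(d)] If $L=1$ and $(T_n)_n$ is regular with any limit $Q$, then $Q=N(0,V(r))\star\nu$ for some probability measure $\nu$.
\end{itemize}
\end{thm}

The usual normalization $\sqrt{N_n}$ corresponds to $r_j=\sqrt{k_j}$, for which $V(r)$ equals
\begin{equation}\label{eq:Vstar}
V_*=1+\sum_{j=2}^{L+1}\frac{\sqrt{k_j}-\sqrt{k_{j-1}}}{\sqrt{k_j}+\sqrt{k_{j-1}}}.
\end{equation}
In the design \eqref{eq:BM}, every regular limit of $\sqrt{N_n}(\tmu_n-\mu)$ therefore has $N(0,4-2\sqrt2)$ as a convolution factor. In particular, it is never standard normal. No other function of the sample size gives a smaller worst-case inflation of the standard error.

\begin{gev}\label{cor:N}
Suppose that rule \eqref{eq:det} is followed, that $s_n$ is a function of $n$ and $N_n$ alone, and that $s_n\leq\lambda/\sqrt{N_n}$. If \eqref{eq:Wald} is regular with limit $N(0,1)$, then $\lambda^2\geq V_*$. The value $\lambda^2=V_*$ is attained.
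\end{gev}

Next, we let the standard error depend on the data in any way. With one interim analysis, $V_*=1+\eta$, where $\eta=(\sqrt{k_2}-\sqrt{k_1})/(\sqrt{k_2}+\sqrt{k_1})$.

\begin{thm}\label{thm:any}
Suppose that rule \eqref{eq:det} is followed, with $L=1$ and $I_1$ a half-line. Let $s_n$ be any standard error with $s_n\leq\lambda/\sqrt{N_n}$. If \eqref{eq:Wald} is regular with limit $N(0,1)$, then
\[
\lambda^2\geq1+\frac\eta2-\frac{\eta^2}{\pi^2(1+\eta)^2}.
\]
In particular, $\lambda^2>13/12$ in the design \eqref{eq:BM}.
\end{thm}

Finally, we keep the normalization $\sqrt{N_n}$ and ask how close to the standard normal law one can get. The answer is non-asymptotic, and it treats both rules of \cite{BM16} at once.

\begin{thm}\label{thm:rate}
Put $\rho=\beta^2/(n+\beta^2)$ for the rule \eqref{eq:probit}, and $\rho=1$ for the rule \eqref{eq:BM}. Let $T_n=\sqrt{N_n}(\tmu_n-\mu)$. There is an absolute constant $\kappa>0$ such that, for all $n$, $\alpha$, $\beta$, and every estimator,
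\begin{equation}\label{eq:low}
\sup_\mu d_{TV}(\Phi,T_n)\geq\sup_\mu d_K(\Phi,T_n)\geq\kappa\rho.
\end{equation}
Conversely, there is a randomized estimator for which, for every $\mu$,
\begin{equation}\label{eq:up}
d_{TV}(\Phi,T_n)\leq\rho/24\qquad\text{and}\qquad d_K(\Phi,T_n)\leq\rho/48.
\end{equation}
For the sample average, $\sup_\mu d_K(\Phi,T_n)\geq\sqrt\rho/22$.
\end{thm}

Thus, for a fixed probit rule, the best possible worst-case rate is $1/n$, while the sample average does no better than $1/\sqrt n$. For the deterministic rule, the value $1/8$ can be lowered to $1/48$, but not to a quantity that tends to $0$.

Outcomes from an exponential family, a case raised in \cite{BM16}, obey the same bounds under rule \eqref{eq:det}.

\begin{gev}\label{cor:exp}
Let the $X_i$ follow a one-parameter natural exponential family with mean $\mu$. Suppose that $0$ is an interior point of the mean space and that the variance at $\mu=0$ is $1$. Then Theorem~\ref{thm:main}(b)--(d), Corollary~\ref{cor:N}, and Theorem~\ref{thm:any} remain true, and $r_{\tau_n}\sqrt n(\mu_n^*-\mu)$ is regular with limit $N(0,V(r))$.
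\end{gev}

\section{Numerical values}\label{numbers}

In the design \eqref{eq:BM} with the normalization $\sqrt{N_n}$, the optimal estimator \eqref{eq:star} is
\[
\mu_n^*=\begin{cases}\dfrac{K_n}{n}+(\sqrt2-1)\dfrac{\xi}{\sqrt n}&\text{if }N_n=n,\\[3mm]
\dfrac{K_n+(\sqrt2-1)(K_{2n}-K_n)}{\sqrt2\,n}&\text{if }N_n=2n.\end{cases}
\]
For equal groups, $k_j=j$, formula \eqref{eq:Vstar} gives $V_*=\frac14\log L+O(1)$. The first values are as follows, whatever the boundaries. The last row is the factor by which the naive standard error must be multiplied.

\begin{center}
\begin{tabular}{|l|r|r|r|r|r|}
\hline
number of analyses $L+1$&2&3&4&5&10\\
\hline
$V_*$&1.172&1.273&1.344&1.400&1.573\\
$\sqrt{V_*}$&1.082&1.128&1.159&1.183&1.254\\
\hline
\end{tabular}
\end{center}

\section{Discussion}\label{discussion}

The non-normality found in \cite{BM16} belongs to the design. With a standard error that depends only on the sample size, it can be removed only at the price \eqref{eq:Vstar}. By Theorem~\ref{thm:main}(c), there is essentially one way to pay no more than that price, namely to weight the stages in advance and to add noise after an early stop. The price is the same for a boundary that is rarely crossed as for one that is often crossed. The reason is that regularity is required for all local parameters, including those that lie on the boundary.

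The results have limits. They concern statistics of the form \eqref{eq:Wald}, and do not restrict conservative intervals or intervals obtained by inverting other pivots. The number of analyses is fixed as $n\to\infty$. The convolution statement is proved only for one interim analysis. We have not tried to optimize $\kappa$ in Theorem~\ref{thm:rate}. Lastly, Theorem~\ref{thm:any} is not claimed to be sharp. For arbitrary standard errors in the design \eqref{eq:BM}, we only know that the best $\lambda^2$ lies between $13/12$ and $4-2\sqrt2$.

\appendix

\section{Proof of Theorem \ref{thm:main} and its corollaries}

Under $\PP_\theta$, let $S_0=0,S_1,\ldots,S_{L+1}$ have independent increments with laws $N(\theta\Delta_j,\Delta_j)$, and define $\tau$ from this walk as in \eqref{eq:det}. This is exactly the law of the $S_{n,j}$ and $\tau_n$ under $\mu=\theta/\sqrt n$. We write $\phi_k$ for the density of $N(0,k)$, and $\widehat Q$ for the characteristic function of $Q$. We first give four lemmas.

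\begin{lem}\label{lem:limit}
Let \eqref{eq:Wald} be regular with limit $Q$, and put $A_n=\tmu_n/s_n$ and $B_n=1/(\sqrt n\,s_n)$. Under $\mu=0$, the vectors $(A_n,B_n,\tau_n,S_{n,\tau_n})$ are tight. Each subsequential limit can be realized as $(A,B,\tau,S_\tau)$ under $\PP_0$, where $(A,B)$ is drawn from a kernel that depends only on $(\tau,S_\tau)$. With the same kernel, $A-\theta B$ has law $Q$ under $\PP_\theta$, for every $\theta$.
\end{lem}

\begin{proof}
The likelihood ratio of the observed data, for $\mu=\theta/\sqrt n$ against $\mu=0$, is $\Lambda_n=\exp(\theta S_{n,\tau_n}-\theta^2k_{\tau_n}/2)$. Under $\mu=0$ it has the law of $\Lambda=\exp(\theta S_\tau-\theta^2k_\tau/2)$, which is positive with mean $1$. Hence $(\Lambda_n)_n$ is uniformly integrable, and the two sequences of laws are mutually contiguous.

Under $\mu=\theta/\sqrt n$ we have $T_n=A_n-\theta B_n$. Taking $\theta=0$ and $\theta=1$, and using contiguity, shows that $A_n$ and $A_n-B_n$ are tight under $\mu=0$. In a subsequential limit, take as kernel the conditional law of the first two coordinates given the last two. For bounded continuous $f$, along the subsequence,
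\[
\int f\,dQ=\lim\E_{\mu=0}[f(A_n-\theta B_n)\Lambda_n]=\E_0[f(A-\theta B)\Lambda]=\E_\theta[f(A-\theta B)].\qedhere
\]
\end{proof}

\begin{lem}\label{lem:PL}
Let $G$ be holomorphic on a neighborhood of $\{x+iy:y\geq0\}$. Suppose that $|G(x+iy)|\leq Ce^{x^2/2}$ on this half-plane and that $|G|\leq C$ on the real axis. Then $|G|\leq C$ on the half-plane.
\end{lem}

\begin{proof}
By symmetry it suffices to treat $x\geq0$. For $\varepsilon>0$, put $G_\varepsilon(z)=G(z)e^{i\varepsilon z^2}$, so that $|G_\varepsilon|=|G|e^{-2\varepsilon xy}$. Then $|G_\varepsilon|\leq C$ on the real axis and on the set $0\leq x\leq4\varepsilon y$. What remains of the quadrant is a sector of opening less than $\pi/2$, in which $|G_\varepsilon(z)|\leq Ce^{|z|^2/2}$. By the Phragm\'en--Lindel\"of theorem (\cite{T39}), a holomorphic function with this growth in such a sector is bounded by its supremum on the two sides. So $|G_\varepsilon|\leq C$ on the whole quadrant. Let $\varepsilon\to0$.
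\end{proof}

\begin{lem}\label{lem:complete}
Let $I\neq\R$ be an interval, $k>0$, and $g:\R\to\mathbb C$ bounded and measurable. If
\[
\left|\int g(s)\phi_k(s-k\theta)\,ds\right|\leq C\int_I\phi_k(s-k\theta)\,ds\qquad\text{for all }\theta\in\R,
\]
then $g=0$ almost everywhere outside $I$.
\end{lem}

\begin{proof}
By reflection, it suffices to show that $g$ vanishes to the right of a finite right endpoint of $I$. After an affine change of $s$ and $\theta$, this endpoint is $0$ and $k=1$. The right-hand side, and the part of the integral on the left that comes from $s<0$, are both $O(\Phi(-\theta))$. Hence $\int_0^\infty g(s)\phi(s-\theta)\,ds=O(e^{-\theta^2/2})$ for $\theta\geq0$. This says that the entire function
\[
G(z)=\int_0^\infty g(s)\phi(s)e^{zs}\,ds
\]
is bounded on the positive real axis. It is clearly bounded on the negative real axis, and $|G(x+iy)|\leq\|g\|_\infty e^{x^2/2}$. Lemma~\ref{lem:PL}, applied to $G(z)$ and $G(-z)$, shows that $G$ is bounded, hence constant. Since $G(x)\to0$ as $x\to-\infty$, we get $G=0$. Uniqueness of the Fourier transform gives $g=0$ almost everywhere on $]0,\infty[$.
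\end{proof}

\begin{lem}\label{lem:corner}
Let $c_1,\ldots,c_L\in\R$, of which $m$ are nonzero, and put
\[
\psi(t)=\E_0\Big[\exp\Big(it\sum_{j=1}^Lc_jS_j\Big);\ \tau=L+1\Big].
\]
Then $\limsup_{t\to\infty}t^m|\psi(t)|>0$.
\end{lem}

\begin{proof}
If $m=0$, then $\psi=\PP_0[\tau=L+1]>0$. Otherwise, integrate the Gaussian density of $(S_1,\ldots,S_L)$ over $I_j$ in each coordinate with $c_j=0$. This leaves a strictly positive Schwartz function $f$ on $\R^m$, and $\psi(t)=\int_Pe^{itc\cdot s}f(s)\,ds$. Here $c$ is the vector of nonzero coefficients and $P$ is the product of the corresponding intervals. Call $p$ a corner of $P$ if each of its coordinates is a finite endpoint of the corresponding interval. At least one corner exists. Integrating by parts once in each variable gives
\[
(it)^m\Big(\prod_{c_j\neq0}c_j\Big)\psi(t)=\sum_{p\text{ corner}}\pm f(p)e^{itc\cdot p}+o(1).
\]
Indeed, all other terms are Fourier integrals of integrable functions over faces of positive dimension, and these tend to $0$ by the Riemann--Lebesgue lemma. The maximum of $c\cdot p$ is attained at exactly one corner. So the sum is a nonzero trigonometric sum. It has positive mean square, and does not tend to $0$.
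\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $V=V(r)$ and $M_j=\sum_{i\leq j}h_i(S_i-S_{i-1})$. Since $\sum_{i\leq j}h_i\Delta_i=r_j$, the variables
\[
Z_j=\exp\left(it(M_j-\theta r_j)+V_jt^2/2\right)
\]
form a bounded martingale under $\PP_\theta$, for each real $t$. Hence
\begin{equation}\label{eq:mart}
\E_\theta[Z_\tau]=1.
\end{equation}
For $\mu_n^*$ and $\theta=\sqrt n\mu$, the statistic $T_n$ has the law of $M_\tau-\theta r_\tau+\sqrt{V-V_\tau}\,\xi$. Its characteristic function is $e^{-Vt^2/2}\E_\theta[Z_\tau]$. This proves (a).

Now let $(T_n)_n$ be regular with limit $Q$, and take a limit as in Lemma~\ref{lem:limit}. Here $B=r_\tau$. We claim that, for each $t$ and $j$, and almost every value $s$ of $S_j$ on $\{\tau=j\}$,
\begin{equation}\label{eq:rigid}
\E[e^{itA}\mid\tau=j,S_j=s]=\widehat Q(t)\,e^{V_jt^2/2}\,\E[e^{itM_j}\mid\tau=j,S_j=s].
\end{equation}
Neither side depends on $\theta$, the left by Lemma~\ref{lem:limit} and the right by sufficiency. Fix $t$, and let $D_j(s)$ be the left side minus the right side. It is a bounded function of $s$. By Lemma~\ref{lem:limit} and \eqref{eq:mart}, we have $\E_\theta[e^{it(A-\theta r_\tau)}]=\widehat Q(t)\E_\theta[Z_\tau]$, that is,
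\begin{equation}\label{eq:sum}
\sum_{j=1}^{L+1}e^{-it\theta r_j}\,\E_\theta[D_j(S_j);\tau=j]=0\qquad\text{for all }\theta.
\end{equation}
Moreover,
\[
\E_\theta[D_j(S_j);\tau=j]=\int D_j(s)w_j(s)\phi_{k_j}(s-k_j\theta)\,ds,
\]
where $w_j(s)=\PP[\tau=j\mid S_j=s]$ is free of $\theta$, and vanishes on $I_j$ if $j\leq L$.

Suppose that $j\leq L$ and that $D_iw_i=0$ almost everywhere for all $i<j$. Then \eqref{eq:sum} gives
\[
\left|\E_\theta[D_j(S_j);\tau=j]\right|\leq C\,\PP_\theta[\tau>j]\leq C\,\PP_\theta[S_j\in I_j],
\]
with $C$ independent of $\theta$. By Lemma~\ref{lem:complete}, $D_jw_j=0$ almost everywhere. By induction, only the last term of \eqref{eq:sum} is left. Completeness of the normal location family then gives $D_{L+1}w_{L+1}=0$ almost everywhere. This proves \eqref{eq:rigid}.

For (b), multiply \eqref{eq:rigid} for $j=L+1$ by $e^{-ith_{L+1}s}$, and integrate over $\{\tau=L+1\}$ under $\PP_0$. Since
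\[
M_{L+1}-h_{L+1}S_{L+1}=\sum_{j=1}^L(h_j-h_{j+1})S_j,
\]
we obtain $|\widehat Q(t)|\,e^{Vt^2/2}\,|\psi(t)|\leq1$, with $\psi$ as in Lemma~\ref{lem:corner} for $c_j=h_j-h_{j+1}$. If $Q=N(0,v)$, this reads $|\psi(t)|\leq e^{-(V-v)t^2/2}$. Lemma~\ref{lem:corner} now forces $v\geq V$.

For (c), let $Q=N(0,V)$. Then \eqref{eq:rigid} says that $(\tau,S_\tau,A)$ has the law of $(\tau,S_\tau,M_\tau+\sqrt{V-V_\tau}\,\xi)$. This holds for every subsequential limit, and $A_n=r_{\tau_n}\sqrt n\,\tmu_n$. So (c) follows.

For (d), let $L=1$ and $H(t)=\widehat Q(t)e^{Vt^2/2}$. Taking rational $t$ first and using continuity, we see that, for almost every $s$, identity \eqref{eq:rigid} with $j=2$ holds for all $t$ simultaneously. For such $s$, the function
\[
t\mapsto H(t)\,\E\big[e^{it(h_1-h_2)S_1}\mid S_1\in I_1,\ S_2=s\big]
\]
is the conditional characteristic function of $A-h_2s$. Suppose that $I_1$ has a finite right endpoint $b$; the other case is symmetric. Given $S_2=s$, the variable $S_1$ is normal with mean $k_1s/k_2$ and a fixed variance. Conditioned further on $S_1\in I_1$, it therefore tends to $b$ in probability as $s\to\infty$. So $H(t)e^{it(h_1-h_2)b}$ is a pointwise limit of characteristic functions. Since $H$ is continuous, L\'evy's continuity theorem shows that $H=\widehat\nu$ for a probability measure $\nu$. This proves (d).
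\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:N}]
Here $B_n=r_{n,\tau_n}$ for numbers $r_{n,j}\geq\sqrt{k_j}/\lambda$. Each value of $\tau$ has positive probability, so these numbers are bounded by the tightness in Lemma~\ref{lem:limit}. Along a subsequence they converge to some $r_j\geq\sqrt{k_j}/\lambda$, and $B=r_\tau$. The proof of Theorem~\ref{thm:main}(b) then gives $V(r)\leq1$.

Put $h_j^*=1/(\sqrt{k_j}+\sqrt{k_{j-1}})$ and $h^*_{L+2}=0$. These numbers decrease, and $\sum_j(h_j^*)^2\Delta_j=\sum_j(h_j^*-h_{j+1}^*)\sqrt{k_j}=V_*$. Summation by parts and the Cauchy--Schwarz inequality give
\[
\frac{V_*}{\lambda}\leq\sum_{j=1}^{L+1}(h_j^*-h_{j+1}^*)r_j=\sum_{j=1}^{L+1}h_j^*(r_j-r_{j-1})\leq\sqrt{V_*V(r)}\leq\sqrt{V_*}.
\]
Hence $\lambda^2\geq V_*$. Theorem~\ref{thm:main}(a) with $r_j=\sqrt{k_j/V_*}$ shows that equality is attained.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
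The lower bounds, including Theorem~\ref{thm:any} below, use the model only through Lemma~\ref{lem:limit}. Under $\mu=\theta/\sqrt n$, the central limit theorem shows that $(S_{n,j})_j$ converges weakly to $(S_j)_j$ under $\PP_\theta$. The convergence is joint with that of $\tau_n$ to $\tau$, because the endpoints of the $I_j$ carry no mass in the limit. Together with Theorem~\ref{thm:main}(a), this gives the assertion on $\mu_n^*$.

A Taylor expansion of the cumulant function gives $\log\Lambda_n=\theta S_{n,\tau_n}-\theta^2k_{\tau_n}/2+o_P(1)$ under $\mu=0$. So $\Lambda_n$ converges weakly to $\Lambda>0$. As all these variables have mean $1$, uniform integrability and mutual contiguity follow. The rest of the proof of Lemma~\ref{lem:limit} is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:any}}

Take $(A,B)$ from Lemma~\ref{lem:limit}, and put $c=1/\lambda$. Then $B\geq c\sqrt{k_\tau}$ almost surely. By reflection, we may assume that $I_1$ is bounded above, with endpoint $b$. Replace $S_j$, $\theta$, $A$, and $B$ by
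\[
\frac{S_j-bk_j/k_1}{\sqrt{k_1}},\qquad\sqrt{k_1}\left(\theta-\frac b{k_1}\right),\qquad A-\frac{bB}{k_1},\qquad\frac B{\sqrt{k_1}}.
\]
This leaves $A-\theta B$ unchanged, and reduces the problem to $b=0$, $k_1=1$, and $k_2=R>1$, where $R$ need not be an integer. Below, $t\geq1$, and $C$ denotes constants that depend only on $c$ and $R$.

For $z=x+iy$ with $y\geq0$ and $j=1,2$, put
\[
F_j(z)=\E_0\left[e^{-it(A-zB)}\,e^{zS_j-k_jz^2/2};\ \tau=j\right].
\]
These functions are continuous on the closed upper half-plane and holomorphic in its interior. Since $|e^{itzB}|=e^{-tyB}$ and $\PP_x[\tau=1]=\Phi(x)$,
\begin{equation}\label{eq:F}
|F_1(z)|\leq e^{y^2/2-tcy}\,\Phi(x),\qquad|F_2(z)|\leq e^{Ry^2/2-tc\sqrt R\,y}\,\Phi(-x).
\end{equation}
By Lemma~\ref{lem:limit}, $F_1+F_2=e^{-t^2/2}$ on the real axis. By the reflection principle, this holds on the whole half-plane. Thus $F_1'=-F_2'$. Moreover, by \eqref{eq:F}, $F_1$ runs from $0$ to $e^{-t^2/2}$ along each horizontal line, so that
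\begin{equation}\label{eq:flux}
e^{-t^2/2}\leq\int_{-\infty}^\infty|F_1'(x+itc)|\,dx.
\end{equation}
We will bound the right side for large $t$.

Write $x_\pm=\max(\pm x,0)$, so that $\Phi(\pm x)\leq e^{-x_\mp^2/2}$. For $y\geq1$, apply Cauchy's estimate on the circle of radius $1/(|z|+t)\leq1/2$ around $z$. On this circle, each of $x_\pm^2$, $y^2$, and $ty$ changes by a bounded amount. So \eqref{eq:F} gives
\[
|F_1'(z)|\leq C(|z|+t)\min\left\{e^{-x_-^2/2+y^2/2-tcy},\ e^{-x_+^2/2+Ry^2/2-tc\sqrt R\,y}\right\}.
\]
Define
\[
G(z)=\frac{F_1'(z)\,e^{z^2/2-itcz}}{z+it}.
\]
As $|z+it|\geq(|z|+t)/\sqrt2$, we obtain, for $y\geq1$,
\begin{equation}\label{eq:G}
|G(z)|\leq C\min\left\{e^{x_+^2/2},\ e^{x_-^2/2+(R-1)y^2/2-tc(\sqrt R-1)y}\right\}.
\end{equation}
On the line $y=1$, the first bound for $x\leq0$ and the second for $x\geq0$ give $|G|\leq C$. Lemma~\ref{lem:PL}, applied to $G(z+i)$, then gives $|G|\leq C$ for all $y\geq1$.

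Let $y_0=tc/(\sqrt R+1)$, and take $t$ so large that $y_0\geq1$. By \eqref{eq:G},
\[
|G(x+iy_0)|\leq Ce^{-\eta t^2c^2/2}\qquad\text{for }x\geq0.
\]
The logarithm of the modulus of a bounded holomorphic function on a half-plane is at most the Poisson integral of its boundary values (\cite{R95}). We apply this on $\{y\geq y_0\}$. Seen from $x+itc$, the half-line $\{x\geq0,\ y=y_0\}$ has harmonic measure
\[
\frac12+\frac1\pi\arctan\frac{x}{tc-y_0}\geq\frac12-\frac{2|x|}{\pi tc(1+\eta)},
\]
because $tc-y_0=tc(1+\eta)/2$. With $a=c\eta/(\pi(1+\eta))$, it follows that
\[
|G(x+itc)|\leq C\exp\left(-\eta t^2c^2/4+at|x|\right).
\]
By the definition of $G$,
\[
|F_1'(x+itc)|\leq C(|x|+t)\exp\left(-\frac{x^2}2+at|x|-\frac{t^2c^2}2\Big(1+\frac\eta2\Big)\right).
\]
Inserting this in \eqref{eq:flux} yields
\[
e^{-t^2/2}\leq Ct\exp\left(-\frac{t^2}2\Big(c^2\Big(1+\frac\eta2\Big)-a^2\Big)\right).
\]
Letting $t\to\infty$ gives $c^2(1+\eta/2)-a^2\leq1$, which is the stated bound. In the design \eqref{eq:BM}, we have $\eta=3-2\sqrt2$, and the bound equals $1.0836\ldots>13/12$.\qed

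\section{Proof of Theorem \ref{thm:rate}}

Put $d=\alpha\sqrt n/\beta$ for the rule \eqref{eq:probit}, and $d=0$ for the rule \eqref{eq:BM}. Let
\[
\theta=\sqrt n\mu+d,\qquad S_j=K_{jn}/\sqrt n+jd,\qquad\tau=N_n/n.
\]
Then $S_1$ and $S_2-S_1$ are independent with law $N(\theta,1)$. Also $T_n=A-\sqrt\tau\,\theta$, where $A=\sqrt\tau(\sqrt n\,\tmu_n+d)$, so choosing an estimator is the same as choosing $A$. Both stopping rules can be realized as
\[
\tau=1\iff W>0,\qquad W=S_1+\sqrt{1/\rho-1}\;\epsilon,
\]
with $\epsilon$ an independent standard normal variable. Note that $W$ has law $N(\theta,1/\rho)$, and that its covariance with each of $S_1$ and $S_2$ is $1$.

\subsection*{The sample average}
At $\theta=0$, the correlations of $W$ with $S_1$ and $S_2$ are $\sqrt\rho$ and $\sqrt{\rho/2}$. The formula for bivariate normal orthant probabilities gives
\[
\frac12-\PP[T_n\leq0]=\frac{\arcsin\sqrt\rho-\arcsin\sqrt{\rho/2}}{2\pi}\geq\frac{1-1/\sqrt2}{2\pi}\sqrt\rho\geq\frac{\sqrt\rho}{22}.
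\]
For $\rho=1$, the exact expression is the value $1/8$ of \cite{BM16}.

\subsection*{Proof of \eqref{eq:up}}
Given the observed data and $\tau$, the law of $W$ is a truncated normal law that is free of $\mu$ (a point mass if $\rho=1$). So an estimator may use $W$, by drawing it from this law. Put $V=1+\rho(\sqrt2-1)^2/(2-\rho)$ and, with $\xi$ independent and standard normal,
\[
A=\begin{cases}S_1+\sqrt{V-1}\,\xi&\text{if }\tau=1,\\[1mm]
\rho W+\dfrac{\sqrt2-\rho}{2-\rho}(S_2-\rho W)&\text{if }\tau=2.\end{cases}
\]
For $j=1,2$, the variable $S_j-\rho W$ is independent of $W$ and has law $N((j-\rho)\theta,j-\rho)$. Also $(\sqrt2-\rho)^2/(2-\rho)=V-\rho$. Hence, given $W$, the variable $T_n-\rho(W-\theta)$ has law $N(0,V-\rho)$ in both cases. So $T_n$ has law $N(0,V)$ for every $\mu$.

Since $|u\phi(u)|\leq\phi(1)$ for all $u$, and $V-1\leq(3-2\sqrt2)\rho$,
\[
d_K(\Phi,T_n)\leq\tfrac12\phi(1)\log V\leq\tfrac12\phi(1)(3-2\sqrt2)\rho\leq\rho/48.
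\]
For two centered normal laws, $d_{TV}=2d_K$. This proves \eqref{eq:up}.

\subsection*{Proof of \eqref{eq:low}}
We average over $\theta$ as in a Bayesian lower bound, but with a complex weight. Given $S_j/j=x$, the variable $W$ has law $N(x,1/\rho-1/j)$. So the joint density of $(\tau,S_\tau/\tau)$ at $(j,x)$ is $w_j(x)\phi_{1/j}(x-\theta)$, where
\[
w_1(x)=\Phi\Big(\frac{x}{\sqrt{1/\rho-1}}\Big),\qquad w_2(x)=\Phi\Big(\frac{-x}{\sqrt{1/\rho-1/2}}\Big),
\]
and $w_1=1_{\{x>0\}}$ if $\rho=1$ (compare \cite[Lemma 3]{BM16}). By sufficiency, for any estimator and any real $t$, there are functions $a_j$, free of $\theta$, with $|a_j|\leq1$ and
\begin{equation}\label{eq:cf}
\E_\theta[e^{itT_n}]=\sum_{j=1}^2e^{-it\sqrt j\,\theta}\int a_j(x)w_j(x)\phi_{1/j}(x-\theta)\,dx.
\end{equation}

For complex $m$ and $\zeta$ with $\operatorname{Re}\zeta>0$, let $g_{m,\zeta}(x)=(2\pi\zeta)^{-1/2}e^{-(x-m)^2/(2\zeta)}$. This function has integral $1$, and the parameters add under convolution. Completing the square gives two identities. First,
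\begin{equation}\label{eq:conv}
\int g_{m,\zeta}(\theta)\,e^{-it\sqrt j(\theta-x)}\phi_{1/j}(x-\theta)\,d\theta=e^{-t^2/2}\,g_{m+it/\sqrt j,\ \zeta+1/j}(x).
\end{equation}
Second, for real $x$, $y$, $v$ and $u>0$,
\begin{equation}\label{eq:mod}
|g_{iy,u+iv}(x)|=\Big(1+\frac{v^2}{u^2}\Big)^{1/4}e^{y^2/(2u)}\,\phi_{u+v^2/u}\Big(x-\frac{vy}u\Big).
\end{equation}

Let $U\geq1$ be an absolute constant, to be fixed below, and put
\[
u=U/\rho,\qquad v=-\tfrac32\sqrt u,\qquad t_0=4+2\sqrt2,\qquad y_0=1-t_0,\qquad g=g_{iy_0,u+iv}.
\]
Write $u_j=u+1/j$ and $y_j=y_0+t/\sqrt j$. Integrate \eqref{eq:cf} against $g$ and use \eqref{eq:conv}. This gives
\begin{equation}\label{eq:dual}
\left|\int g(\theta)\,\E_\theta[e^{itT_n}]\,d\theta\right|\leq e^{-t^2/2}\,\Gamma(t),\qquad\Gamma(t)=\sum_{j=1}^2\int w_j\,|g_{iy_j,u_j+iv}|\,dx.
\end{equation}
By \eqref{eq:mod} and the identity $\int\phi(x)\Phi(p+qx)\,dx=\Phi(p/\sqrt{1+q^2})$,
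\[
\Gamma(t)=\sum_{j=1}^2\Big(1+\frac{v^2}{u_j^2}\Big)^{1/4}e^{y_j^2/(2u_j)}\,\Phi\left(\frac{(-1)^{j+1}\,vy_j/u_j}{\sqrt{u+1/\rho+v^2/u_j}}\right).
\]
Now $u+1/\rho=u(1+1/U)$ and $u\geq U$. Expanding in $1/u$,
\[
\Gamma(t)=1+\frac1u\left(\frac9{16}+\frac{y_1^2+y_2^2}4-\frac{3(y_1-y_2)}{2\sqrt{2\pi(1+1/U)}}\right)+O(u^{-2}),
\]
uniformly in $\rho\in\left]0,1\right]$, $U\geq1$, and $|t-t_0|\leq1$. At $t=t_0$ we have $y_1=1$ and $y_2=-1$. As $U\to\infty$, the bracket then tends to
\[
\frac{17}{16}-\frac3{\sqrt{2\pi}}<-\frac18.
\]
We can therefore fix $U$ and an open interval $J$ around $t_0$, both independent of $\rho$, such that
\begin{equation}\label{eq:gain}
\Gamma(t)\leq1-\frac1{10u}\quad\text{for }t\in J,\qquad\text{and}\qquad\int|g|\leq2.
\end{equation}
The second inequality holds for large $U$ by \eqref{eq:mod}.

Finally, fix a smooth function $\chi\geq0$ with compact support in $J$ and $\int\chi(t)e^{-t^2/2}\,dt=1$. Then $f(x)=\int\chi(t)e^{itx}\,dt$ is a Schwartz function with $\int f\phi=1$. By \eqref{eq:dual} and \eqref{eq:gain},
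\[
\left|\int g(\theta)\,\E_\theta[f(T_n)]\,d\theta\right|\leq1-\frac1{10u}.
\]
On the other hand, integration by parts gives $|\E_\theta[f(T_n)]-1|\leq\|f'\|_1\,d_K(\Phi,T_n)$. Since $\int g=1$ and $\int|g|\leq2$, we conclude that
\[
\frac{\rho}{10U}=\frac1{10u}\leq2\|f'\|_1\sup_\mu d_K(\Phi,T_n).
\]
This is \eqref{eq:low}, with $\kappa=1/(20U\|f'\|_1)$.\qed

\end{document}
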